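# Exact Conditioning During Training: A Sharp Threshold for the Regularization of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Well-conditioned weight matrices make a neural network less sensitive to perturbations. Nenov, Haider and Balazs proposed a regularizer $r$ for this purpose and showed that one small gradient step on $r$ alone lowers the condition number. Training, however, follows the gradient of $f+\lambda r$, where $f$ is a loss. We give a guarantee for this combined objective. Let $L$ bound the curvature of $f$ and let $\nu$ be the smaller dimension of the matrix. If $\lambda>\nu L$, every non-zero local minimizer has full rank and condition number exactly one. Moreover, under mild assumptions on $f$, gradient descent with small Gaussian noise attains condition number at most $1+\varepsilon$ on most of its iterates, within polynomially many steps and from every starting point. No convexity, spectral gap or non-degeneracy of saddle points is assumed. The threshold $\nu L$ is sharp for both statements.

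## 1 Introduction

The numerical stability of a linear layer $S\in\mathbb R^{n\times m}$ is commonly measured by its condition number $\kappa(S)=\|S\|_2\|S^\dagger\|_2$. Since $\kappa$ is discontinuous, Nenov, Haider and Balazs [1] suggested penalizing

$$r(S)=\frac12\|S\|_2^2-\frac1{2\nu}\|S\|_F^2,\qquad \nu=\min\{n,m\}.$$

They showed that the non-zero minimizers of $r$ are the full-rank matrices with $\kappa=1$ [1, Thm. 2.1]. Their algorithmic guarantee [1, Thm. 3.2] is that a sufficiently short gradient step on $r$ decreases $\kappa$ when the largest singular value is simple. Zheng et al. [2] extended this one-step result to matrices of the form $\theta^\top K\theta$. They list as a limitation that such guarantees need not survive when the gradient of a loss is added. To our knowledge, no conditioning guarantee is known for the objective used in training,

$$F(S)=f(S)+\lambda r(S).$$

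General results do not supply one.

- The usual penalty $\|S^\top S-I\|_F^2$ is in general not exact for any finite weight [3]. The smooth exact penalty of [4] modifies the loss and fixes the scale of $S$.
- The theorems on avoiding non-smooth saddle points in [5, 6] are asymptotic and require an active manifold at each saddle.
- Analyses of the subgradient Langevin algorithm such as [7] rely on mixing, which can be exponentially slow at low noise. The bounds of [8] avoid mixing, but concern the first visit to a set.

This paper shows that noisy gradient descent on $F$ drives $\kappa$ to one in polynomial time as soon as $\lambda$ exceeds an explicit, optimal threshold. The analysis builds on the Fisher information approach of Balasubramanian et al. [9]. The main new ingredient is an inequality that converts small Fisher information into a small condition number. We also bound the discretization error without smoothing the discontinuous gradient of $r$.

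Section 2 treats the minimizers of $F$. Section 3 treats gradient descent and contains the main result, Theorem 3.2. Section 4 applies it to two problems from [1]. Sharpness is shown in Appendix A, and the longer proofs are in Appendices B and C.

## 2 Matrix Regularization

Throughout, $\nu\ge2$. We write $S=\sum_{i\le\nu}\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_\nu\ge0$, where $(u_i)_{i\le n}$ and $(v_j)_{j\le m}$ are orthonormal bases. Rank and conditioning are measured together by the *defect*

$$\Delta(S)=\frac{2\nu\, r(S)}{\sigma_1^2}=\sum_{i=1}^\nu\Big(1-\frac{\sigma_i^2}{\sigma_1^2}\Big),\qquad \Delta(0):=\nu .$$

Keeping only the last summand shows that

$$\Delta(S)<1\quad\Longrightarrow\quad \operatorname{rank}S=\nu\ \text{ and }\ \kappa(S)\le(1-\Delta(S))^{-1/2}.\tag{2.1}$$

We use a one-sided curvature bound $L\ge0$ on the loss $f:\mathbb R^{n\times m}\to\mathbb R$.

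**(A1)** For every $S$ and every rank-one $H$ with $\|H\|_F=1$, the function $t\mapsto f(S+tH)-Lt^2/2$ is concave.

This holds, for instance, if $\nabla f$ is $L$-Lipschitz. The case $f=0$ of the next theorem recovers the description of the minimizers of $r$ in [1].

**Theorem 2.1.** *Assume (A1) and $\lambda>\nu L$. Then every non-zero local minimizer of $F$ has full rank and $\kappa=1$. Furthermore, $\inf F=\inf\{f(S):r(S)=0\}$, and for every $S$,*

$$(\lambda-\nu L)\,r(S)\le F(S)-\inf F.$$

*Proof.* Suppose $\sigma_\nu<\sigma_1$ and put $H=u_\nu v_\nu^\top$. For small $|t|$ we have $\|S+tH\|_2=\sigma_1$. Hence, up to an affine function of $t$, $F(S+tH)$ equals

$$\Big(f(S+tH)-\frac L2t^2\Big)-\frac12\Big(\frac\lambda\nu-L\Big)t^2 .$$

This is strictly concave, so $S$ is not a local minimizer.

Now let $S$ be arbitrary. The function $x\mapsto f(\sum_i x_iu_iv_i^\top)-\frac L2\sum_ix_i^2$ is concave in each coordinate. Starting from $x=(\sigma_i)$, we can move the coordinates one at a time to an endpoint of $[-\sigma_1,\sigma_1]$ without increasing it. The resulting matrix $S'$ has $r(S')=0$ and

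$$F(S')=f(S')\le f(S)+\frac L2\big(\nu\sigma_1^2-\|S\|_F^2\big)=F(S)-(\lambda-\nu L)r(S).$$

Both remaining claims follow. ∎

The argument is a matrix version of the concave penalties used in zero-one programming [10, 11]. The statement on local minimizers applies layer by layer to a network, by freezing the other parameters.

## 3 Differential Calculus

Where $\sigma_1>\sigma_2$, and hence almost everywhere, $r$ is differentiable with

$$\nabla r(S)=\sigma_1u_1v_1^\top-\frac1\nu S\tag{3.1}$$

[1, Thm. 3.1]. Elsewhere we let (3.1) define $\nabla r$, using any measurable choice of a leading singular pair. In all cases $\sigma_1u_1v_1^\top$ is a subgradient of the convex function $\frac12\|S\|_2^2$.

In the absence of a loss, the one-step result of [1] can be replaced by an exact count.

**Theorem 3.1.** *Let $S_0$ have rank $p\ge2$ and singular values $\sigma_i$. Let $S_{k+1}=S_k-\eta\nabla r(S_k)$ with $\eta\in(0,1]$, and set*

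$$q=\frac{1+\eta/\nu}{1+\eta/\nu-\eta},\qquad K^*=\sum_{i=1}^p\max\Big\{\Big\lceil\log_q\frac{\sigma_i}{\sigma_p}\Big\rceil-1,\,0\Big\}.$$

1. *$\kappa(S_1)<\kappa(S_0)$ if and only if $\sigma_1>\sigma_2$ and $q<\kappa(S_0)\sigma_1/\sigma_2$.*
2. *$\kappa(S_k)$ is non-increasing for $k\le K^*$, and $\kappa(S_k)\le q$ if and only if $k\ge K^*$. Moreover, $K^*\le(p-1)\eta^{-1}\log\kappa(S_0)$.*

The condition $p\ge2$ is also needed in [1, Thm. 3.2], because a rank-one matrix already has $\kappa=1$.

With a loss, the singular vectors move and the gradient of $f$ may work against that of $r$. We make one further assumption.

**(A2)** The loss $f$ is bounded below, $\nabla f$ is $M$-Lipschitz, $\nabla f(0)\ne0$, and $\langle\nabla f(S),S\rangle\ge-b\|S\|_F$ for some $b$ and all $S$.

The last inequality holds for convex losses, for Lipschitz losses, and for sums of the two. The condition $\nabla f(0)\neq0$ prevents the zero matrix from being a minimizer.

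We study gradient descent with step size $\eta$ and noise level $T$:

$$S_{k+1}=S_k-\eta\big(\nabla f(S_k)+\lambda\nabla r(S_k)\big)+\sqrt{2\eta T}\,Z_k .\tag{3.2}$$

Here the $Z_k$ are independent matrices with independent standard Gaussian entries.

**Theorem 3.2 (Main theorem).** *Assume (A1), (A2) and $\gamma:=\lambda/\nu-L>0$, and let $S_0$ be any matrix. For all $\eta,T\in(0,1]$ and $K\in\mathbb N$ with $\tau:=K\eta\ge1$,*

$$\frac1K\sum_{k=1}^K\mathbb E\,\Delta(S_k)^2\le C\left(T+\frac{\log(eK/T)}{T\tau}+\frac{\tau^3\eta^{1/3}}{T^2}\right).\tag{3.3}$$

*The constant $C$ is bounded by a universal polynomial in*

$$n,\ m,\ \lambda,\ M,\ b,\ \gamma^{-1},\ \|\nabla f(0)\|_F^{-1},\ \|S_0\|_F,\ f(0)-\inf f.\tag{3.4}$$

The constant does not depend on the rank, condition number or singular value gaps of $S_0$.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $\varepsilon,\delta\in(0,1)$. There are $T$, $\eta$ and $K$, with $K$ polynomial in $1/\varepsilon$, $1/\delta$ and (3.4), such that for an independent index $k$ uniform on $\{1,\dots,K\}$,*

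$$\mathbb P\big(\operatorname{rank}S_k=\nu\ \text{ and }\ \kappa(S_k)\le1+\varepsilon\big)\ge1-\delta .$$

*Proof.* For an integer $j\ge2$ take $T=1/j$, $\tau=j^2\lceil\log j\rceil$ and $\eta=(T/\tau)^9$, so that $K=j^9\tau^{10}$. The right side of (3.3) is then $O(C/j)$. If the event fails, (2.1) gives $\Delta(S_k)\ge1-(1+\varepsilon)^{-2}\ge\varepsilon/2$. By Markov's inequality, $j$ of order $C/(\delta\varepsilon^2)$ suffices. ∎

For every $0<\lambda<\nu L$, Appendix A gives a quadratic loss for which the left side of (3.3) tends to $(\nu-1)^2$ under the same choice of parameters.

To state the key inequality, call a density $\rho$ on $\mathbb R^{n\times m}$ *regular* if it is positive and $C^1$, has a finite second moment, and has finite Fisher information $I(\rho)=\mathbb E_\rho\|\nabla\log\rho\|_F^2$. Put

$$D(\rho)=\mathbb E_\rho\|\nabla F+T\nabla\log\rho\|_F^2 .$$

Up to scaling, this is the measure of first-order stationarity used in [9]. The next theorem shows that it also detects the negative curvature found in Theorem 2.1.

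**Theorem 3.4.** *Assume (A1), let $\nabla f$ be Lipschitz, and let $\gamma=\lambda/\nu-L>0$. For all $T,\theta>0$ and every regular density $\rho$,*

$$\mathbb E_\rho\left[\Big(\frac{2\nu\,r(S)}{\max\{\sigma_1,\theta\}^2}\Big)^2\right]\le\frac{D(\rho)}{2\gamma T}+\frac{\nu(n+m+2)^2\,T}{2\gamma\theta^2}.$$

**Remark 3.5.** Suppose $n\ne m$ and the positive eigenvalues of $\nabla^2f$ sum to at most $\Theta$ almost everywhere. Then Theorems 3.2 and 3.4 and Corollary 3.3 hold with $L=\Theta/|n-m|$, without (A1). The resulting threshold $\nu\Theta/|n-m|$ depends only on $\Theta$ and the aspect ratio. This is proved in Appendix C.

## 4 Examples

### 4.1 Least Squares

Let $f(W)=\|WX-Y\|_F^2$ with $YX^\top\ne0$, as in [1, Sec. 4.1]. Both assumptions hold, with $L=M=2\|X\|_2^2$ and $b=2\|YX^\top\|_F$. The experiments in [1] show $\kappa$ approaching one as $\lambda$ grows. By Theorem 2.1, every local minimizer has $\kappa=1$ once $\lambda>2\nu\|X\|_2^2$. Beyond this value the global minimizers, and hence the approximation error, no longer depend on $\lambda$.

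### 4.2 Classification

Consider the sigmoid and soft-max classifier of [1, Sec. 4.2], with the second layer fixed. Its cross-entropy loss on a finite data set is a non-negative, generally non-convex function of $W_1\in\mathbb R^{2048\times784}$. Its first and second derivatives are bounded, so (A2) holds whenever $\nabla f(0)\neq0$. By Remark 3.5, Corollary 3.3 applies for $\lambda>\frac{784}{1264}\Theta$.

## 5 Conclusion

Above the threshold $\lambda=\nu L$, the regularizer $r$ is an exact penalty for optimal conditioning, and noisy gradient descent finds nearly optimally conditioned matrices in polynomial time. The threshold is optimal over the class of losses considered, though a particular loss may need less regularization. The exponents in Corollary 3.3 are large and have not been optimized. The main theorem concerns one trained matrix and uses the injected noise. We do not know whether the noise can be removed for almost every initialization.

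## References

[1] R. Nenov, D. Haider, P. Balazs, "(Almost) smooth sailing: Towards numerical stability of neural networks through differentiable regularization of the condition number," arXiv:2410.00169, 2024.

[2] A. Y. Zheng, C. S. Bai, B. Bullins, R. A. Yeh, "Model immunization from a condition number perspective," ICML, 2025.

[3] P. Ablin, S. Vary, B. Gao, P.-A. Absil, "Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints," arXiv:2303.16510.

[4] N. Xiao, X. Liu, "Solving optimization problems over the Stiefel manifold by smooth exact penalty function," arXiv:2110.08986.

[5] D. Davis, D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," arXiv:1912.07146.

[6] P. Bianchi, W. Hachem, S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," arXiv:2108.02072.

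[7] T. Johnston, I. Lytras, N. Makras, S. Sabanis, "The performance of the unadjusted Langevin algorithm without smoothness assumptions," arXiv:2502.03458.

[8] Y. Zhang, P. Liang, M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics," COLT, 2017.

[9] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. Zhang, "Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo," arXiv:2202.05214.

[10] M. Raghavachari, "On connections between zero-one integer programming and concave programming under linear constraints," *Operations Research* 17(4), 1969.

[11] B. Kalantari, J. B. Rosen, "Penalty formulation for zero-one nonlinear programming," technical report, Rutgers University, 1986.

[12] S. Vempala, A. Wibisono, "Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices," NeurIPS, 2019.

# Appendix

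We identify $\mathbb R^{n\times m}$ with $\mathbb R^N$, where $N=nm$. We write $|\cdot|$ for the Frobenius norm and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$.

## A On the Sharpness of the Threshold

**Example A.1.** Let $E=e_1e_1^\top$ and $f(S)=\frac L2|S-E|^2$ with $L>0$. Then (A1) and (A2) hold. Let $0<\lambda\le\nu L$ and $\mu=L-\lambda/\nu\geq 0$. We have

$$F(S)=\frac\mu2|S|^2+\frac\lambda2\sigma_1^2-LS_{11}+\frac L2\ \ge\ \frac{\mu+\lambda}2S_{11}^2-LS_{11}+\frac L2,$$

with equality at multiples of $E$. So the rank-one matrix $S^*=LE/(\mu+\lambda)$ is a global minimizer. The conclusion of Theorem 2.1 therefore fails for every such $\lambda$, including $\lambda=\nu L$.

If $\lambda<\nu L$, then $F$ is $\mu$-strongly convex, so $\langle\nabla F(S),S-S^*\rangle\ge\mu|S-S^*|^2$. Also $|\nabla F(S)|^2\le c(1+|S-S^*|^2)$ for some $c$. For $\eta\le\mu/c$, the iteration (3.2) thus satisfies

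$$\mathbb E|S_{k+1}-S^*|^2\le(1-\eta\mu)\,\mathbb E|S_k-S^*|^2+c\eta^2+2N\eta T .$$

Summing gives $K^{-1}\sum_{k=1}^K\mathbb E|S_k-S^*|^2=O(\tau^{-1}+\eta+T)$. The defect is bounded and is continuous at $S^*$, where it equals $\nu-1$. Hence the left side of (3.3) tends to $(\nu-1)^2$ as $\eta,T\to0$ and $\tau\to\infty$.

## B Essentials on Entropy and Fisher Information

Let $\mathcal H(\rho)=\int\rho\log\rho$. We use two standard facts. Convolution with a probability density does not increase $\mathcal H$, by Jensen's inequality. Since Gaussians maximize entropy at a given second moment,

$$\mathcal H(\rho)\ge-\frac N2\log\big(2\pi e\,\mathbb E_\rho|x|^2/N\big).\tag{B.1}$$

The first lemma is the usual calculus behind the interpolation method of [12].

**Lemma B.1.** *Let $U,W$ be random vectors with all moments finite, and let $Z$ be a standard Gaussian vector independent of $(U,W)$. For $a\in\mathbb R$ and $c>0$, let $\rho=\rho_{a,c}$ be the density of $Y=U-aW+\sqrt cZ$. Let $\Phi$ be locally Lipschitz, with a gradient of at most linear growth. Then $\rho$ is regular and $I(\rho)\le N/c$. The quantities $\mathbb E\Phi(Y)$ and $\mathcal H(\rho)$ are $C^1$ in $(a,c)$, with*

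$$\partial_a\mathbb E\Phi(Y)=-\mathbb E\langle W,\nabla\Phi(Y)\rangle,\qquad \partial_c\mathbb E\Phi(Y)=-\tfrac12\mathbb E\langle\nabla\log\rho(Y),\nabla\Phi(Y)\rangle,$$

$$\partial_a\mathcal H(\rho)=-\mathbb E\langle W,\nabla\log\rho(Y)\rangle,\qquad \partial_c\mathcal H(\rho)=-\tfrac12I(\rho).$$

*Proof.* Let $g_c$ be the density of $\sqrt cZ$, so that $\rho(x)=\mathbb E\,g_c(x-U+aW)$. Differentiation gives $\nabla\log\rho(Y)=-\mathbb E[Z\mid Y]/\sqrt c$, whence $I(\rho)\le N/c$. It also gives

$$\partial_a\rho=\operatorname{div}\big(\rho\,\mathbb E[W\mid Y=\cdot\,]\big),\qquad \partial_c\rho=\tfrac12\operatorname{div}\nabla\rho .$$

By the moment assumption, $\rho$, the two vector fields and their divergences decay faster than any power of $|x|$, locally uniformly in $(a,c)$. Restricting the expectation defining $\rho$ to an event on which $U$ and $W$ are bounded shows that $|\log\rho(x)|=O(1+|x|^2)$, again locally uniformly. We may therefore differentiate under the integral and integrate by parts. The resulting integrands are integrable by Cauchy–Schwarz. ∎

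The second lemma replaces Lipschitz continuity of the gradient.

**Lemma B.2.** *Let $h:\mathbb R^N\to\mathbb R$ be convex, with a measurable subgradient selection satisfying $|\nabla h(x)|\le|x|$. Let $X$ have a regular density $\rho$, and let $Y$ be any random vector on the same probability space. If $\|X\|_{L^4},\|Y\|_{L^4}\le R$ and $0<a\le R$, then*

$$\mathbb E|\nabla h(X)-\nabla h(Y)|^2\le16R^2a\sqrt{N I(\rho)}+72NR^2a^{-2}\|X-Y\|_{L^4}^2 .$$

*Proof.* Put $d_i(x)=(h(x+ae_i)-h(x))/a$ and $o_i(x)=d_i(x)-d_i(x-ae_i)$. Convexity gives

$$d_i(x-ae_i)\le\partial_ih(x)\le d_i(x).$$

On the ball of radius $t$ about the origin, $h$ is $t$-Lipschitz. Applying the last display at $x$ and at $y$ therefore yields

$$|\partial_ih(x)-\partial_ih(y)|\le o_i(x)+\frac2a\,(|x|+|y|+a)\,|x-y|.\tag{B.2}$$

For real $\alpha\ge\beta$ we have $(\alpha-\beta)^2\le2(\alpha|\alpha|-\beta|\beta|)$. With $\psi_i=d_i|d_i|$, this gives

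$$\mathbb E\,o_i(X)^2\le2\int\psi_i(x)\big(\rho(x)-\rho(x+ae_i)\big)dx=-2\int_0^a\!\!\int\psi_i(x-te_i)\,\partial_i\rho(x)\,dx\,dt .$$

For $0\le t\le a$ we have $|\psi_i(x-te_i)|\le(|x|+a)^2$. By Cauchy–Schwarz,

$$\sum_i\mathbb E\,o_i(X)^2\le2a(2R)^2\sqrt{NI(\rho)}.$$

Now square (B.2), use $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$, sum over $i$ and take expectations. The second term is at most $8Na^{-2}(3R)^2\|X-Y\|_{L^4}^2$. ∎

## C Proofs

### Proof of Theorem 3.1

The chosen leading pair extends to a singular value decomposition. By (3.1), a step multiplies all singular values by $1+\eta/\nu$ and then divides one largest singular value by $q>1$. The rank is preserved. The common factor does not affect $\kappa$, so we discard it. For a step $S\mapsto S'$ we obtain

$$\kappa(S')=\begin{cases}\max\{\sigma_1(S)/q,\ \sigma_2(S)\}/\sigma_p(S),&\kappa(S)\ge q,\\[2pt] q\,\sigma_2(S)/\sigma_1(S),&\kappa(S)\le q.\end{cases}$$

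This proves the first claim. It also shows that $\kappa$ does not increase while $\kappa\ge q$, and that the condition $\kappa\le q$ persists once it holds.

While $\kappa>q$, the smallest non-zero singular value remains $\sigma_p$, and each step divides by $q$ a value exceeding $q\sigma_p$. The $i$-th value needs exactly $\max\{\lceil\log_q(\sigma_i/\sigma_p)\rceil-1,0\}$ divisions to become at most $q\sigma_p$. So this phase lasts exactly $K^*$ steps, and $K^*\le(p-1)\log_q\kappa(S_0)$. Finally, Jensen's inequality and $\nu\ge2$ give

$$\log q=\int_{1+\eta/\nu-\eta}^{1+\eta/\nu}\frac{dx}x\ge\frac{\eta}{1+\eta/\nu-\eta/2}\ge\eta.\qquad∎$$

### Proof of Theorem 3.4

We integrate by parts and complete a square, as in the classical vector-field proof of Hardy's inequality. The vector field is chosen to annihilate the discontinuous part of $\nabla F$.

**Step 1: the vector field.** Set

$$s=\sigma_1^2,\qquad A=sI_n-SS^\top,\qquad B=sI_m-S^\top S,\qquad w=\max\{s,\theta^2\}^{-2}.$$

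Define an operator $P=P_S$ on $\mathbb R^{n\times m}$ by $PH=wAHB$. Up to scaling, this is the Bergman operator of the matrix ball.

Let $\alpha_i,\beta_j\in[0,s]$ be the eigenvalues of $A$ and $B$ belonging to $u_i$ and $v_j$. The matrices $u_iv_j^\top$ form an orthonormal eigenbasis of $P$, with eigenvalues $w\alpha_i\beta_j$. Hence $0\preceq P\preceq I$, and

$$\operatorname{tr}P=w\,(ns-|S|^2)(ms-|S|^2)\ge w\,(2\nu r(S))^2.\tag{C.1}$$

Let $G(S)=\nabla f(S)-\lambda S/\nu$. Since $Au_1=0$, we have

$$V:=P\nabla F=PG .$$

In particular, $V$ is locally Lipschitz. The derivative $G'$ exists almost everywhere. Because the eigenbasis of $P$ consists of rank-one matrices, (A1) gives

$$\operatorname{tr}(PG')\le-\gamma\operatorname{tr}P.\tag{C.2}$$

**Step 2: its divergence.** We claim that almost everywhere

$$\operatorname{div}V=\operatorname{tr}(PG')-(n+m+2)\,w\,\langle G,AS\rangle.\tag{C.3}$$

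Consider a point where $\sigma_1>\sigma_2$, $s\ne\theta^2$ and $G$ is differentiable. The field $V=wAGB$ depends on $S$ in three ways.

- The dependence through $G$ contributes $\operatorname{tr}(PG')$.
- The dependence through $s$ contributes $\langle\nabla s,\ w'AGB+w(GB+AG)\rangle$, where $w'=dw/ds$. This vanishes, because $\nabla s=2\sigma_1u_1v_1^\top$, $Au_1=0$ and $Bv_1=0$.
- The dependence through $SS^\top$ and $S^\top S$ contributes $-w$ times the trace of the map
$$H\mapsto HS^\top GB+SH^\top GB+AGH^\top S+AGS^\top H .$$

The map $H\mapsto Q_1HQ_2$ has trace $\operatorname{tr}Q_1\operatorname{tr}Q_2$, and $H\mapsto Q_1H^\top Q_2$ has trace $\langle Q_1,Q_2\rangle$. Since $AS=SB$, the four traces are $n$, $1$, $1$ and $m$ times $\langle G,AS\rangle$. This proves (C.3).

Put $z=\langle G,PG\rangle^{1/2}$ and $G_{ij}=u_i^\top Gv_j$. For $i\le\nu$ we have $\alpha_i=\beta_i$, so $z^2\ge w\sum_{i\le\nu}\alpha_i^2G_{ii}^2$. Therefore

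$$w\,|\langle G,AS\rangle|=w\Big|\sum_{i\le\nu}\sigma_i\alpha_iG_{ii}\Big|\le\sqrt w\,|S|\,z\le\frac{\sqrt\nu}\theta\,z.\tag{C.4}$$

**Step 3: integration by parts.** Both $V$ and $\operatorname{div}V$ grow at most linearly. As $\rho$ is regular, a cutoff argument gives $\mathbb E_\rho\langle V,\nabla\log\rho\rangle=-\mathbb E_\rho\operatorname{div}V$. Let $\xi=\nabla F+T\nabla\log\rho$. Using $0\preceq P\preceq I$ and then (C.2)–(C.4), we find

$$\begin{aligned}
D(\rho)\ge\mathbb E_\rho\langle\xi,P\xi\rangle
&\ge\mathbb E_\rho\big[z^2-2T\operatorname{div}V\big]\\
&\ge\mathbb E_\rho\Big[2T\gamma\operatorname{tr}P+z^2-2T(n+m+2)\frac{\sqrt\nu}{\theta}z\Big]\\
&\ge2T\gamma\,\mathbb E_\rho\operatorname{tr}P-\frac{T^2\nu(n+m+2)^2}{\theta^2}.
\end{aligned}$$

Together with (C.1), this is the claim. ∎

### Proof of Theorem 3.2

The letter $C$ denotes constants bounded by universal polynomials in (3.4). Put

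$$\Lambda=1+M+\lambda,\qquad g=|\nabla f(0)|,\qquad \omega=\tau^3\eta^{1/3}/T .$$

Since $\Delta\le\nu$, the theorem is trivial if $\omega\ge1/\Lambda$. We assume the opposite. Then $\eta\le\Lambda^{-3}\tau^{-9}$, so each of $\omega$, $\eta\Lambda$, $\eta\Lambda^2\tau$ and $\eta\tau^2$ is at most one.

By (3.1), $|\nabla r(S)|\le\sigma_1$ and $\langle\nabla r(S),S\rangle=2r(S)\ge0$. Taking $S=-t\nabla f(0)$ in (A2) and letting $t\downarrow0$ shows that $g\le b$. Thus

$$|\nabla F(x)-\nabla f(0)|\le\Lambda|x|,\qquad|\nabla F(x)|\le b+\Lambda|x|,\qquad\langle\nabla F(x),x\rangle\ge-b|x|.\tag{C.5}$$

Following [9, 12], we interpolate the iterates. For $t=k\eta+s$ with $0\le k\le K$ and $0<s\le\eta$, let

$$X_t=S_k-s\nabla F(S_k)+\sqrt{2Ts}\,Z_k .$$

Then $X_{(k+1)\eta}=S_{k+1}$. All moments are finite by (C.5), so $X_t$ has a regular density $\rho_t$ by Lemma B.1. Write $D_t=D(\rho_t)$.

**Step 1: moments.** Let $Q=(1+\eta^2\Lambda^2)^{1/2}$. By (C.5) and $s\Lambda\le1$,

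$$|x-s\nabla F(x)|^2\le|x|^2+2sb|x|+s^2(b+\Lambda|x|)^2\le(Q|x|+2\eta b)^2 .$$

For fixed $y$ and a standard Gaussian $Z$, direct expansion gives $\mathbb E|y+aZ|^4\le(|y|^2+(N+2)a^2)^2$. Hence

$$\|X_t\|_{L^4}^2\le\big(Q\|S_k\|_{L^4}+2\eta b\big)^2+2(N+2)\eta .$$

By induction on $k$,

$$\|X_t\|_{L^4}\le Q^{k+1}\Big(|S_0|+2b(k+1)\eta+\sqrt{2(N+2)(k+1)\eta}\Big).$$

We have $(K+1)\eta\le2\tau$ and $Q^{K+1}\le e^{\eta\Lambda^2\tau}\le e$. Therefore

$$\|X_t\|_{L^4},\ \|S_k\|_{L^4}\le C\tau,\qquad\|X_t-S_k\|_{L^4}\le C(\eta\tau+\sqrt\eta)\le C\sqrt\eta.\tag{C.6}$$

**Step 2: discretization error.** Let $e_t=\mathbb E|\nabla F(X_t)-\nabla F(S_k)|^2$. The field $\nabla F$ is the sum of a $\Lambda$-Lipschitz field and $\lambda\nabla h$, where $h(S)=\frac12\|S\|_2^2$. By the triangle inequality, (C.5) and (C.6),

$$T\sqrt{I(\rho_t)}\le\sqrt{D_t}+C\tau .$$

Lemma B.2 with $a=\eta^{1/3}$ now yields

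$$e_t\le C\eta+C\tau^2\eta^{1/3}\Big(\frac{\sqrt{D_t}+\tau}T+1\Big)\le C\omega\big(1+\sqrt{D_t}\big)\le\frac12D_t+C\omega.\tag{C.7}$$

The last inequality uses $\omega\le1$.

**Step 3: decay of the free energy.** Let $\mathcal E(t)=\mathbb EF(X_t)+T\mathcal H(\rho_t)$ and $\xi_t=(\nabla F+T\nabla\log\rho_t)(X_t)$. Apply Lemma B.1 with $U=S_k$, $W=\nabla F(S_k)$ and $(a,c)=(s,2Ts)$. Within each step,

$$\mathcal E'(t)=-\mathbb E\big\langle\xi_t,\ \xi_t+\nabla F(S_k)-\nabla F(X_t)\big\rangle\le-\frac12D_t+\frac12e_t\le-\frac14D_t+C\omega.\tag{C.8}$$

We check that $\mathcal E$ has no upward jump at $t=k\eta$ for $k\ge1$. The term $\mathbb EF(X_t)$ is continuous. In the notation of Lemma B.1, $|\partial_a\mathcal H|\le\|W\|_{L^2}\sqrt{N/c}$. Hence, as $s\downarrow0$,

$$\mathcal H(\rho_{k\eta+s})\le\mathcal H(\rho_{0,2Ts})+s\|W\|_{L^2}\sqrt{\frac N{2Ts}}\le\mathcal H(\rho_{k\eta})+O(\sqrt s),$$

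because $\rho_{0,2Ts}$ is a Gaussian convolution of $\rho_{k\eta}$.

The first iterate $S_1$ is Gaussian with covariance $2\eta TI$, and $\mathbb E|S_1|^2\le C$. Also $F(x)\le f(0)+b|x|+\Lambda|x|^2/2$. It follows that

$$\mathcal E(\eta)\le\inf f+C\log\frac e{\eta T}.$$

On the other hand, $F\ge\inf f$, (B.1) and (C.6) give $\mathcal E(\eta+\tau)\ge\inf f-C\log(e\tau)$. Integrating (C.8), we obtain

$$\frac1\tau\int_\eta^{\eta+\tau}D_t\,dt\le C\Big(\frac{\log(eK/T)}\tau+\omega\Big).\tag{C.9}$$

**Step 4: the iterates avoid the origin.** Set

$$\theta=\frac g{4\Lambda\sqrt\nu},\qquad\chi(S)=\max\{2-\sigma_1/\theta,\,0\},\qquad E_0=\nabla f(0)/g .$$

The function $\chi$ is $\theta^{-1}$-Lipschitz, compactly supported and at most $2$. On its support $|S|\le2\sqrt\nu\,\theta$, so $\langle\nabla F(S),E_0\rangle\ge g/2$ by (C.5). Integration by parts gives

$$\mathbb E\big[\chi^2\langle\nabla F,E_0\rangle\big]=\mathbb E\big[\chi^2\langle\xi_t,E_0\rangle\big]+2T\,\mathbb E\big[\chi\langle\nabla\chi,E_0\rangle\big],$$

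with all functions evaluated at $X_t$. By Cauchy–Schwarz,

$$\frac g2\,\mathbb E\chi^2\le2\big(\sqrt{D_t}+T/\theta\big)(\mathbb E\chi^2)^{1/2}.$$

Hence

$$\mathbb E\chi(X_t)^2\le C(D_t+T^2).\tag{C.10}$$

**Step 5: conclusion.** Let $\varphi(S)=2\nu r(S)/\max\{\sigma_1,\theta\}^2$ and $\psi=\varphi+\nu\chi$. Where $\sigma_1\ge\theta$ we have $\varphi=\Delta$, and elsewhere $\chi\ge1$. So $\Delta\le\psi$ everywhere.

From $|\nabla r|\le\sigma_1$ and $2r\le\sigma_1^2$, the function $\varphi$ is $4\nu/\theta$-Lipschitz. Thus $\psi$ is $5\nu/\theta$-Lipschitz. For $t\in(k\eta,(k+1)\eta]$, we combine (C.6), Theorem 3.4 and (C.10) to get

$$\mathbb E\Delta(S_k)^2\le2\,\mathbb E\psi(X_t)^2+C\eta\le C\Big(\frac{D_t}T+T+\eta\Big).$$

Average over $t\in(\eta,\eta+\tau]$ and insert (C.9). Since $\eta\le\omega/T=\tau^3\eta^{1/3}/T^2$, this proves (3.3). ∎

### Proof of Remark 3.5

In the proofs of Theorems 3.2 and 3.4, assumption (A1) enters only through (C.2). By symmetry, suppose $n<m$. Then $B$ has its largest eigenvalue $\sigma_1^2$ with multiplicity at least $m-n$, so

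$$\operatorname{tr}P=w\operatorname{tr}A\operatorname{tr}B\ge(m-n)\|P\|_{\mathrm{op}}.$$

It follows that $\operatorname{tr}(P\nabla^2f)\le\Theta\|P\|_{\mathrm{op}}\le\frac\Theta{m-n}\operatorname{tr}P$ almost everywhere. This gives (C.2) with $L=\Theta/(m-n)$. ∎
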